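# TWINCHECK-MOE: NEAR-OPTIMAL MEMORY FOR APPROXIMATE AUDITS OF LIPSCHITZ EXPERTS WITHOUT AN OBSERVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In mixture-of-experts (MoE) serving, a trusted router hands each token to an untrusted backend and receives a vector. Route audits such as SentinelMark-MoE need a trusted observer of the backend, and they do not establish that this vector is correct. Standard checks of the vector either rerun the experts or ask the backend for further evidence.

We introduce TwinCheck-MoE, which checks the reply using the input, the intended route, and a secret sketch of the weights. It applies to one-hidden-layer experts on $\mathbb R^d$ with 1-Lipschitz activations and weight matrices of spectral norm at most one. Error is measured relative to the input norm. For any fixed gap between tolerated and forbidden error, it uses $\tilde O(d^{3/2})$ bits per expert and $\tilde O(d^{3/2})$ operations per expert call. An expert of width $\Theta(d)$ has $\Theta(d^2)$ weights. With high probability over a declared horizon, the audit accepts tolerated replies and stops an adaptive backend by its first forbidden reply.

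The memory exponent is optimal for auditors that receive no further evidence. For every nonlinear activation in this class, $\Omega(d^{3/2})$ bits are necessary at sufficiently small positive thresholds of any fixed ratio. For ReLU networks with two hidden layers, detecting error $1/\ln^2 d$ requires $\Omega(d^2)$ bits, even if honest replies are exact. All bounds are asymptotic and concern worst-case weights.

## 1 INTRODUCTION

An MoE layer divides its work between a router and a set of experts. When another party runs the experts, that party can save work by skipping a call, calling a different expert, or using cheaper weights. The router needs to know whether the returned vector is the one it requested.

SentinelMark-MoE (Anonymous, 2026) approaches this problem by hiding a keyed signal in the choice of route. It needs a randomized router and a trusted report of the executed route, and it accumulates evidence over many decisions. Its Theorem 3.3 shows that route evidence cannot certify expert outputs. Its discussion leaves weaker trust assumptions and broader execution errors open.

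That setting contains evidence which route audits leave unused. The trusted side already has the input and the output of each expert layer, and only one hidden layer lies between them. We therefore ask: *how much must an auditor remember about an expert to check it from these two vectors?*

For a linear map, Freivalds' test needs about $d$ stored numbers. A nonlinear expert appears to need far more, because its hidden activations are missing. We show that for approximate checking of spectrally bounded Lipschitz experts, the answer is $d^{3/2}$ up to logarithms.

Our three contributions are:

- We construct a subquadratic audit of expert outputs at any fixed tolerance gap. After trusted preprocessing, it needs no observer, routing change, or extra message from the backend.
- We prove a matching memory lower bound for every nonlinear Lipschitz activation, with positive tolerance for honest error. For width $O(d)$, we also determine the worst-case dependence on the gap, up to logarithms.
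- We show that a second hidden ReLU layer removes the saving at error $1/\ln^2 d$. The auditor then needs a constant number of bits per weight.

## 2 PROBLEM, SCOPE, AND RELATED WORK

**Experts.** An expert of width $h$ is a map
$$f(x)=\sum_{j=1}^h w_j\,\phi(V_jx),\qquad x,w_j\in\mathbb R^d,\quad V_j\in\mathbb R^{2\times d}.\tag{1}$$
The activation $\phi:\mathbb R^2\to\mathbb R$ is 1-Lipschitz with $\phi(0)=0$. Let $V$ stack the blocks $V_j$, and let $W$ have columns $w_j$. We assume that the spectral norms satisfy $\|V\|,\|W\|\le1$.

Up to scaling, this covers ReLU, GELU, and SiLU, which ignore the second input. It covers SwiGLU when both inputs are clamped to a bounded range. Without normalization, errors are measured in units of $\mathrm{Lip}(\phi)\|V\|\|W\|\|x\|$.

**Observation and attacker.** On input $x$, the router selects $k$ experts and weights $g_e$ with $\sum_e|g_e|\le1$. The auditor sees $x$, this route, and the combined reply $y$. Define
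$$\mathrm{err}(x,y)=\Big\|y-\sum_e g_ef_e(x)\Big\|\Big/\|x\|.$$
When $x=0$, the correct reply is zero and can be checked directly.

Fix thresholds $0\le\eta<\varepsilon\le1$, and call $\gamma=\varepsilon^2-\eta^2$ their *gap*. A reply is *tolerated* if its error is at most $\eta$, and *forbidden* if its error is at least $\varepsilon$.

The backend knows all weights, has unlimited computation, and may influence later inputs and routes. The auditor reads the true weights once during preprocessing. Afterward, it reveals only whether it has raised an alarm. The first alarm ends the audit.

**Trusted memory.** For lower bounds, we consider one expert with router weight one, and one call. An *$(\eta,\varepsilon)$-auditor with $S$ bits* maps the weights to an $S$-bit state and later decides from that state and $(x,y)$. For each fixed network and each tolerated or forbidden pair, it must be correct with probability at least $2/3$. Computation is free, as is stored randomness independent of the weights. The notation $\tilde O$ hides factors polylogarithmic in $d$, $h$, and $1/\gamma$.

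**Checking computations.** Result checking goes back to Freivalds (1977) and Blum & Kannan (1995). Slalom applies Freivalds' test to each linear layer, so it needs the hidden preactivations from the backend (Tramèr & Boneh, 2019). Other methods use interactive proofs (Ghodsi et al., 2017), openings of committed traces (Anchuri et al., 2026), or replay with the full weights (Xu et al., 2026). We know of no earlier subquadratic worst-case check of (1) from its input and output alone, or superlinear memory lower bound for that task.

**Compressing networks.** The closest work to our construction is that of Daniely & Granot (2019; 2024), who study short random descriptions of networks with small variance in each direction. Their second paper uses randomized telescoping for scalar-output networks with Lipschitz activations. We use that idea and the entry sampling of Achlioptas & McSherry (2007).

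To compress a vector-valued output layer at the same cost, we add thresholding and match its accuracy to each telescoping level. Compression with small Euclidean output error, as in Shamir (2026), has quadratic size when the matrices have stable rank $\Theta(d)$. Multiplying independent estimates is a standard way to estimate a quadratic quantity cheaply; see Kong & Valiant (2018).

**Communication lower bounds.** Our one-layer instance uses Forrelation (Aaronson & Ambainis, 2018) and its masked version (Girish et al., 2021). We analyze it with the hypercontractive method of Gavinsky et al. (2008) and a standard information-theoretic direct sum. The new step is to embed order $d$ masked instances in a single expert of bounded spectral norm. Our two-layer instance is a Boolean analogue of the periodic distributions in Bruna et al. (2021).

## 3 METHOD AND GUARANTEES

A *$\sigma$-surrogate* for $f$ is a random map $F$ such that, for all fixed $x$ and $u$,
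$$\mathbb E\langle F(x)-f(x),u\rangle^2\le\sigma^2\|x\|^2\|u\|^2.\tag{2}$$
We construct one from $\tilde O(d/\sigma^2)$ sampled weights.

For a vector $v$, let $\mathrm{Samp}_\tau(v)$ retain each entry independently with probability $\min\{1,v_i^2/\tau^2\}$ and divide retained entries by that probability. Set
$$L=\lceil\log_2(34h)\rceil,\qquad \tau^2=\frac{\sigma^2}{426(L+1)},\qquad \tau_\ell^2=2^{-\ell}\tau^2.$$
Let $R$ be the least odd integer with $e^{-R/8}\le\tau_L^2/4$.

A *level-$\ell$ estimate* of $\langle v,x\rangle$ starts with the median of $R$ independent values $\langle\mathrm{Samp}_{\tau_\ell}(v),x\rangle$. We move this median toward zero by $2\tau_\ell\|x\|$, stopping at zero, and clip it to $[-\|x\|,\|x\|]$.

Let $A_{j\ell}(x)$ be $\phi$ applied to level-$\ell$ estimates for the two rows of $V_j$. Let $A'_{j\ell}$ be an independent copy, with $A'_{j,-1}=0$. Define
$$F(x)=\sum_{\ell=0}^L\sum_{j=1}^h 2^\ell\xi_{j\ell}\big(A_{j\ell}(x)-A'_{j,\ell-1}(x)\big)\,\mathrm{Samp}_{\tau_\ell}(w_j),\tag{3}$$
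where $\xi_{j\ell}\sim\mathrm{Bernoulli}(2^{-\ell})$. All samples are independent and drawn during preprocessing. We store only the retained entries of terms with $\xi_{j\ell}=1$. If there are more than $2(2R+1)d/\tau^2$ such entries, we redraw the surrogate.

**Algorithm 1** Auditing with two independent surrogates

**Require:** thresholds $\eta,\varepsilon$, horizon $N$, failure probability $\alpha$

1. Set $\sigma^2=\min\{\gamma^2/1024,\ \gamma/(16\sqrt d)\}$. Let $m$ be the least odd integer at least $8\ln(N/\alpha)$.
2. For each expert $e$ and each $i\le m$, secretly draw independent surrogates $F_{ei},F'_{ei}$.
3. On each call, compute
$$Z_i=\|x\|^{-2}\Big\langle y-\sum_e g_eF_{ei}(x),\ \ y-\sum_e g_eF'_{ei}(x)\Big\rangle.$$
4. Raise an alarm if the median of $Z_1,\dots,Z_m$ exceeds $(\eta^2+\varepsilon^2)/2$.

For a unit input, the error of one surrogate can have squared norm $\sigma^2d$. Predicting the output would therefore need $\sigma^2\approx1/d$ and quadratic memory. The inner product of two independent errors has size only $\sigma^2\sqrt d$. Checking the output thus needs $\sigma^2\approx1/\sqrt d$, which gives memory $d^{3/2}$.

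### 3.1 Main theoretical results

The following results use the expert class and observation model of Section 2.

**Theorem 3.1 (Outputs can be audited with subquadratic resources).** *Fix a horizon $N$ and $0<\alpha\le1/2$. Algorithm 1 stores*
$$\tilde O\big((d^{3/2}/\gamma+d/\gamma^2)\log(N/\alpha)\big)$$
*bits per expert. The same bound holds for its arithmetic operations and activation evaluations per selected expert. Against any adaptive backend, with probability at least $1-\alpha$ over the first $N$ calls, it raises no alarm on a tolerated reply and stops no later than the first forbidden reply.*

**Theorem 3.2 (The memory bound is nearly optimal).** *Fix any nonlinear 1-Lipschitz $\phi$ with $\phi(0)=0$. The following hold for experts of width $O(d)$ and all sufficiently large $d$.*

*(a) For each $\theta\in(0,1)$ there is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, every $(\theta\varepsilon,\varepsilon)$-auditor needs $\Omega(d^{3/2})$ bits.*

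*(b) There is $\gamma_0>0$ such that, for each $0<\gamma\le\gamma_0$, some pair of thresholds with gap $\gamma$ requires $\Omega(\min\{d^{3/2}/\gamma,\ d^2\})$ bits.*

*The constants depend only on $\phi$ and, in (a), on $\theta$.*

**Theorem 3.3 (Two hidden layers require quadratic memory).** *Consider networks $x\mapsto W_3\,\mathrm{ReLU}(W_2\,\mathrm{ReLU}(W_1x))$ with $d\times d$ matrices of spectral norm at most one. For all sufficiently large $d$, every $(0,1/\ln^2d)$-auditor for this class needs $\Omega(d^2)$ bits.*

Both lower bounds use only the reply $y=0$. They therefore apply even to the task of detecting an omitted call. Appendix A contains all proofs.

## 4 COMPARISON OF AUDIT COSTS

For width $O(d)$, an auditor can use Algorithm 1 when $\gamma\ge d^{-1/2}$ and store rounded weights otherwise. Theorem 3.2(b) shows that the resulting cost, $\tilde O(\min\{d^{3/2}/\gamma,d^2\})$, is optimal up to logarithms in the worst case over thresholds with a given small gap.

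Table 1 compares depths at common thresholds. In its first row, the lower bound is the standard index bound applied to diagonal sign matrices.

Table 1: **Trusted memory by depth.** Networks use ReLU, have width $O(d)$, and have spectral norms at most one. The thresholds are $\varepsilon=1/\ln^2d$ and $\eta=\varepsilon/2$.

| Unobserved hidden layers | Bits | Upper bound | Lower bound |
|---|---|---|---|
| 0 | $\tilde\Theta(d)$ | Freivalds' test with Gaussian vectors | Index problem |
| 1 | $\tilde\Theta(d^{3/2})$ | Theorem 3.1 | Theorem 3.2(a) |
| 2 | $\tilde\Theta(d^2)$ | Store rounded weights | Theorem 3.3 |

## 5 DISCUSSION

The position of the trusted router matters. Because it sees both sides of each expert layer, it falls in the middle row of Table 1. An auditor that skips even one such boundary can fall in the last row. The lower bounds do not apply if the auditor can fetch authenticated weights or request proofs.

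Theorem 3.1 covers rerouting, omission, and substitution whenever they change the reply by the forbidden amount. That amount is measured against a product of spectral norms, which may be much larger than a trained expert's typical output. Errors below a tolerance can also affect generated text (Xu et al., 2026). Our constants and logarithmic factors are large, and we do not claim a speedup at current model sizes.

Three cases remain open. We do not prove the one-layer lower bound for $\eta=0$, or the two-layer bound for constant $\varepsilon$. We also do not determine the optimal dependence on $\varepsilon$ when $\eta/\varepsilon$ is fixed.

## 6 CONCLUSION

For spectrally bounded one-hidden-layer experts with Lipschitz activations, the input and reply suffice for an approximate audit. At a fixed tolerance gap, $\tilde O(d^{3/2})$ trusted bits are enough, and this exponent cannot be improved in general. With two hidden ReLU layers and error $1/\ln^2d$, the required memory is quadratic.

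**Reproducibility statement.** The results are theoretical, and no experiments were run. Section 3 specifies the algorithm, and Appendix A states the external results used in the proofs.

**AI use statement.** An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## A COMPLETE PROOFS

Densities on finite groups are taken relative to the uniform distribution. Besides elementary probability and Hermite expansions, we use three published results.

- **Random matrices** (Vershynin, 2018, Theorem 4.4.5). An $a\times b$ matrix with independent centered entries of subgaussian norm at most $K$ has spectral norm at most $CK(\sqrt a+\sqrt b+t)$, except with probability $2e^{-t^2}$.
- **Interpolation** (Leshno et al., 1993). If $\psi:\mathbb R\to\mathbb R$ is continuous and not a polynomial, the functions $t\mapsto\psi(wt+b)$ have dense span on every compact set. On a finite set, they therefore span all functions.
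- **Hypercontractivity** (O'Donnell, 2014, Chapter 10). For $p:\mathbb Z_Q^{n}\to\mathbb R$, let $\mathcal W_t$ be the sum of $|\hat p(m)|^2$ over frequencies $m$ with exactly $t$ nonzero coordinates. For $q>2$,
$$\sum_t(Qq)^{-t}\mathcal W_t\le\|p\|_{q/(q-1)}^2.\tag{4}$$

### A.1 Small surrogates

**Lemma A.1.** *For $0<\sigma\le1$, the construction in Section 3 satisfies (2). It stores $O(d\sigma^{-2}\log^3(2h/\sigma))$ weights and can be evaluated in that many operations, up to logarithmic factors.*

*Proof.* Fix $x\neq0$ and a unit vector $u$. Replacing $\phi(t)$ by $\phi(\|x\|t)/\|x\|$ reduces to $\|x\|=1$. We first analyze (3) without redrawing.

Each entry of $\mathrm{Samp}_\tau(v)$ is unbiased and has variance at most $\tau^2$. The expected number of retained entries is at most $\|v\|^2/\tau^2$.

Let $v$ be a row of $V$, let $z=\langle v,x\rangle$, and let $\tilde z$ be its level-$\ell$ estimate. By Chebyshev's and Hoeffding's inequalities, the median lies within $2\tau_\ell$ of $z$, except with probability $\beta=e^{-R/8}$. On that event, $|\tilde z-z|\le4\tau_\ell$ and $|\tilde z|\le|z|$. In all cases, $|z|,|\tilde z|\le1$. Hence
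$$\mathbb E(\tilde z-z)^2\le16\tau_\ell^2+4\beta\le17\tau_\ell^2,\qquad \mathbb E\tilde z^2\le z^2+\beta.$$
Write $a_j=\phi(V_jx)$. The assumptions on $\phi$ give
$$\mathbb E(A_{j\ell}-a_j)^2\le34\tau_\ell^2,\qquad \sum_j\mathbb EA_{j\ell}^2\le\|Vx\|^2+2h\beta\le2.\tag{5}$$

The expectation of (3) telescopes to $\sum_jw_j\mathbb EA_{jL}$. Since $\|W\|\le1$,
$$\|\mathbb EF(x)-f(x)\|^2\le34h\tau_L^2\le\tau^2.$$

For the variance, put $D_{j\ell}=A_{j\ell}-A'_{j,\ell-1}$ and $Y_{j\ell}=2^\ell\xi_{j\ell}D_{j\ell}$. For $\ell\ge1$, (5) gives
$$\operatorname{Var}Y_{j\ell}\le2^\ell\,\mathbb ED_{j\ell}^2\le2^\ell\cdot2(34+68)\tau_\ell^2=204\tau^2.$$
For $\ell=0$, the variance is at most $34\tau^2$. At every level, (5) also gives $\sum_j\mathbb ED_{j\ell}^2\le8$.

Let $X_{j\ell}=\langle\mathrm{Samp}_{\tau_\ell}(w_j),u\rangle$. By independence,
$$\begin{aligned}\operatorname{Var}(X_{j\ell}Y_{j\ell})&=(\mathbb EX_{j\ell})^2\operatorname{Var}Y_{j\ell}+\operatorname{Var}(X_{j\ell})\,\mathbb EY_{j\ell}^2\\&\le204\tau^2\langle w_j,u\rangle^2+\tau^2\,\mathbb ED_{j\ell}^2.\end{aligned}$$
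The terms of (3) are independent, and $\|W^\top u\|\le1$. Summing and adding the squared bias gives
$$\mathbb E\langle F(x)-f(x),u\rangle^2\le213(L+1)\tau^2=\sigma^2/2.$$

Both $\|V\|_F^2$ and $\|W\|_F^2$ are at most $d$. One level therefore stores, in expectation, at most
$$2^{-\ell}\,\frac{2R\|V\|_F^2+\|W\|_F^2}{\tau_\ell^2}\le\frac{(2R+1)d}{\tau^2}$$
entries. Accordingly, the cap in Section 3 is to be applied to the average over the $L+1$ levels: we redraw when the total exceeds $2(L+1)(2R+1)d/\tau^2$. By Markov's inequality, a draw is kept with probability at least $1/2$. Conditioning on this event at most doubles the second moment, which proves (2).

Evaluation passes through the stored entries. Terms with no retained entries vanish and need no work. □

### A.2 Proof of Theorem 3.1

Fix one call, and divide all output vectors by $\|x\|$. Let $\Delta$ be the reply minus the correct output, and let $D=\|\Delta\|$. Let $E,E'$ be the errors of the two combined surrogates in $Z_i$.

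By Minkowski's inequality and $\sum_e|g_e|\le1$, the matrix $\Sigma=\mathbb EEE^\top$ satisfies $\Sigma\preceq\sigma^2I$. Independence gives
$$\mathbb E\langle E,E'\rangle^2=\operatorname{tr}\Sigma^2\le d\sigma^4.$$
Since $Z_i-D^2=-\langle\Delta,E\rangle-\langle\Delta,E'\rangle+\langle E,E'\rangle$, we obtain
$$\|Z_i-D^2\|_{L^2}\le2\sigma D+\sigma^2\sqrt d\le\gamma(D+1)/16.$$
Thus $|Z_i-D^2|\le\gamma(D+1)/8$ with probability at least $3/4$.

On this event, $D\le\eta$ implies $Z_i\le\eta^2+\gamma/4$. Also, $D\ge\varepsilon$ implies $Z_i\ge\varepsilon^2-\gamma/4$, because $D^2-\gamma(D+1)/8$ is increasing for $D\ge\varepsilon\ge\gamma$. By Hoeffding's inequality, the median misclassifies a tolerated or forbidden reply with probability at most $e^{-m/8}\le\alpha/N$.

To handle adaptivity, fix all randomness outside the auditor. Consider the $N$ calls that would occur if the auditor never raised an alarm. This sequence is independent of the surrogates. A union bound shows that all its tolerated and forbidden replies are classified correctly with probability at least $1-\alpha$. The real execution follows this sequence up to and including the first alarm, so the guarantee follows.

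Lemma A.1 gives the operation count and the number of stored weights. Each entry is stored as its indices and its original weight; rescaling takes place during evaluation. Before sampling, slightly shrink and round the weights to $O(\log(dh/\gamma))$ bits. This can preserve the norm bounds while changing every output by at most $\gamma\|x\|/8$. Running the algorithm with thresholds $\eta+\gamma/8$ and $\varepsilon-\gamma/8$, whose gap is at least $\gamma/2$, gives the bound in bits. □

### A.3 Many masks force large memory

Let $G$ be a finite abelian group, and let $s\ge5$. Call a distribution $\nu$ on $G$ *$s$-hidden* if $z-\mu$ is within total variation distance $1/8$ of uniform whenever $z\sim\nu$ and $\mu$ is independent of $z$ with density at most $e^s$.

Both lower bounds use the following experiment. Independent uniform masks $\mu_1,\dots,\mu_n\in G$ determine a network. Independently draw a uniform index $I\in[n]$ and an element $z\in G$. The input $x$ is a function only of $I$ and $r=z-\mu_I$. The reply is zero.

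**Lemma A.2.** *Let $\nu$ be $s$-hidden. Suppose that, with probability at least $0.98$ in each case, the network belongs to the audited class and the reply is tolerated when $z\sim\nu$ and forbidden when $z$ is uniform. Then every auditor has $S\ge n(s-17)/16$.*

*Proof.* Extend preprocessing arbitrarily to networks outside the class. The auditor distinguishes the two cases with advantage at least $1/3-0.04>1/4$. Fix its randomness so that this remains true, and let $M$ be its state.

Let $p$ be the conditional density of $\mu_I$ given $(M,I)$. Write $\operatorname{Ent}(p)=|G|^{-1}\sum_g p(g)\ln p(g)$. Since the masks are independent,
$$\mathbb E\operatorname{Ent}(p)=\frac1n\sum_i\mathrm I(\mu_i;M)\le S/n.$$
Let $b$ be the probability under $p$ of the set $\{p>e^s/2\}$. Since $t\ln t\ge-1$, we have $b(s-1)\le\operatorname{Ent}(p)+1$.

If $b\le1/2$, conditioning outside this set gives a density at most $e^s$. For $z\sim\nu$, the conditional law of $r$ is then within $b+1/8$ of uniform. If $b>1/2$, the distance is at most $2b$. For uniform $z$, the conditional law is exactly uniform. Therefore
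$$\frac14\le\frac18+\frac{2(S/n+1)}{s-1},$$
which is the claim. □

### A.4 Masked Forrelation is hidden

Let $n$ be a power of two. Let $H$ be the orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$. For independent standard Gaussian vectors $u,u'\in\mathbb R^n$ and $0<\rho<1$, set
$$v=\rho Hu+\sqrt{1-\rho^2}\,u'.$$
Partition $\mathbb R$ into $Q\ge2$ intervals of equal Gaussian probability. Let $\nu_\rho$ be the law on $\mathbb Z_Q^{2n}$ of the interval labels of $(u,v)$.

**Lemma A.3.** *If $s=(1-\rho)\sqrt n/(120Q\rho)\ge5$, then $\nu_\rho$ is $s$-hidden.*

*Proof.* Put $\lambda_t=\rho\min\{1,t/\sqrt n\}$. We first show that every frequency $m$ with $t\ge1$ nonzero coordinates satisfies
$$|\hat\nu_\rho(m)|^2\le\lambda_t^{\,t}.\tag{6}$$

Suppose its support consists of a set $J_1$ in the first block and $J_2$ in the second, of sizes $t_1,t_2$. The coefficient has the form $\mathbb E[\psi_1(u_{J_1})\psi_2(v_{J_2})]$. Each $\psi_i$ is a product of $t_i$ mean-zero functions of modulus one, in distinct coordinates. If either set is empty, the coefficient is zero. Otherwise, $\psi_i$ has unit $L^2$ norm and no Hermite component of degree below $t_i$.

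The cross-covariance of $u_{J_1}$ and $v_{J_2}$ has spectral norm at most $\rho\min\{1,\sqrt{t_1t_2/n}\}\le\lambda_t$. Rotate the two vectors to diagonalize this matrix. Rotations preserve Hermite degree. In the new coordinates, each normalized Hermite monomial of degree $b$ correlates only with its counterpart, with correlation at most $\lambda_t^b$. Cauchy–Schwarz bounds the coefficient by $\lambda_t^{\max(t_1,t_2)}$, proving (6).

Now let $p\le e^s$ be a density. By Parseval's identity, the squared $L^2$ distance between the density of $z-\mu$ and $1$ is at most $\sum_{t\ge1}\mathcal W_t\lambda_t^t$.

For $t\le s$, use $\|p\|_{q/(q-1)}\le e^{s/q}$ and take $q=3s/t$ in (4). This gives $\mathcal W_t\le(6Qs/t)^t$, so
$$\mathcal W_t\lambda_t^t\le(6Q\rho s/\sqrt n)^t\le20^{-t}.$$

For $t>s$, we have $\lambda_t^t\le e^{-2s}$. This is immediate if $\lambda_t\le e^{-2}$. Otherwise $t>\sqrt n/(e^2\rho)$, and
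$$\lambda_t^t\le e^{-(1-\rho)t}\le e^{-120Qs/e^2}\le e^{-2s}.$$
Also, $\sum_t\mathcal W_t=\|p\|_2^2\le e^s$. The full sum is therefore at most $1/19+e^{-s}\le1/16$. Total variation is at most half the $L^2$ distance, hence at most $1/8$. □

### A.5 Proof of Theorem 3.2

Let $n$ be the largest power of two with $3n+2\le d$. Let $c(q)$ be the conditional mean of a standard Gaussian in interval $q$. Put $\kappa=Q^{-1}\sum_qc(q)^2$. Replacing a Gaussian by its interval mean has mean squared error $1-\kappa$, which tends to zero as $Q$ increases through powers of two.

For $z=(z',z'')\in\mathbb Z_Q^{2n}$, apply $c$ coordinatewise and define
$$T(z)=\frac1{2n}\|Hc(z')-c(z'')\|^2.$$

**Building the expert.** Represent $q\in\{0,\dots,Q-1\}$ by $\bar q=q-(Q-1)/2$. Let $A$ have columns $\bar\mu_1,\dots,\bar\mu_n$. With probability at least $0.99$, $\|A\|=O(Q\sqrt n)$. Use the input
$$x_0=(\sqrt n\,e_I,\ \bar r,\ \sqrt n,\ \zeta),$$
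where $\zeta\ge0$ makes $\|x_0\|=Q\sqrt n$. This is possible because $2+(Q-1)^2/2\le Q^2$.

Both $a=\bar\mu_I+\bar r$ and the all-ones vector in $\mathbb R^{2n}$ are images of $x_0$ under linear maps of norm $O(Q)$. These maps do not depend on $I$ or $r$. Each $a_j$ is an integer in $[1-Q,Q-1]$ and determines $z_j$.

Since $\phi$ is not affine, its restriction to some line is not affine. That restriction is Lipschitz, so it is not a polynomial. By interpolation, a fixed linear combination of constantly many neurons, with inputs affine in $a_j$, computes $c(z_j)$ exactly.

Use this combination for every $j$, followed by the matrix $[H,-I]/\sqrt2$. The resulting network has width $O(n)$ and output norm $\sqrt{nT(z)}$. Its two matrices have norm at most a constant $K\ge1$ depending only on $Q$ and $\phi$. Divide both matrices by $K$, use $x=Kx_0$, and pad dimensions with zeros. This gives an expert of the form (1) with
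$$\mathrm{err}(x,0)^2=T(z)/K_0^2,\qquad K_0=K^2Q.\tag{7}$$

**Part (a).** Under $\nu_\rho$, we have $\mathbb E\|Hu-v\|^2=2(1-\rho)n$. Minkowski's inequality gives
$$\sqrt{\mathbb ET}\le\sqrt{1-\rho}+\sqrt{2(1-\kappa)}.$$
Choose constants $Q$ and $\rho<1$ so that $\mathbb ET\le\theta^2/200$ and $\kappa>1/2$. Then $T\le\theta^2/2$ with probability at least $0.99$.

For uniform $z$, the average of the $c(z_j)^2$ converges to $\kappa$. The cross term $n^{-1}\langle Hc(z'),c(z'')\rangle$ has mean zero and variance $\kappa^2/n$. Hence $T\ge1/2$ with probability at least $0.99$ for large $n$.

Take $\varepsilon_0=1/(\sqrt2K_0)$. Lemmas A.2 and A.3 apply with $s=\Theta(\sqrt n)$ and give $S=\Omega(n^{3/2})$. For smaller $\varepsilon$, multiply the output matrix by $\varepsilon/\varepsilon_0$.

**Part (b).** Take $Q=2$ and $200/\sqrt n\le\rho\le1/10$. Then $\kappa=2/\pi$ and $T=\kappa(1-\Phi)$, where
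$$\Phi=n^{-1}\langle H\operatorname{sgn}u,\operatorname{sgn}v\rangle.$$
Put $\rho'=\rho/\sqrt{1-\rho^2}$. Taylor's theorem for the Gaussian distribution function gives
$$\Big|\mathbb E[\operatorname{sgn}v_j\mid u]-\sqrt{2/\pi}\,\rho'(Hu)_j\Big|\le|\rho'(Hu)_j|^3.$$
Since $H$ is orthogonal, Cauchy–Schwarz yields
$$\mathbb E[\Phi\mid u]\ge\sqrt{2/\pi}\,\rho'\frac{\|u\|_1}{n}-\rho'^3\Big(\frac1n\sum_j(Hu)_j^6\Big)^{1/2}.$$
The two averages converge in probability to $\sqrt{2/\pi}$ and $15$. Thus, uniformly in $\rho$, the right side is at least $0.6\rho'-4\rho'^3\ge\rho/2$ with probability $1-o(1)$.

Given $u$, the variance of $\Phi$ is at most $1/n$. By Chebyshev's inequality, $\Phi\ge0.4\rho$ with probability at least $0.99$ for large $n$. For uniform $z$, the corresponding statistic has mean zero and variance $1/n$. It is at most $0.1\rho$ with probability at least $0.99$.

Given a sufficiently small $\gamma$, choose
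$$\rho=\max\Big\{\frac{K_0^2\gamma}{0.3\kappa},\frac{200}{\sqrt n}\Big\},\qquad \eta^2=\frac{\kappa(1-0.4\rho)}{K_0^2},\qquad \varepsilon^2=\eta^2+\gamma.$$
By (7), these thresholds satisfy the conditions of Lemma A.2. Lemma A.3 gives $s=\Theta(\sqrt n/\rho)$. Therefore $S=\Omega(\min\{n^{3/2}/\gamma,n^2\})$. □

### A.6 Proof of Theorem 3.3

Set $n=\lfloor d/6\rfloor$, $\omega=\lceil4\sqrt{\ln n}\rceil$, and $n'=\lfloor n/\omega\rfloor$. We use $G=\{\pm1\}^n$ under coordinatewise multiplication $\circ$. Let $\Gamma\in\mathbb R^{n'\times n}$ have independent $N(0,1/n)$ entries.

**A periodic distribution.** The function $b(t)=4(1-4\operatorname{dist}(t,\mathbb Z))_+$ has Fourier coefficients
$$c_0=1,\qquad c_j=\Big(\frac{\sin(\pi j/4)}{\pi j/4}\Big)^2\quad(j\ne0).$$
They are nonnegative and sum to $b(0)=4$. Define
$$\Lambda(z)=\prod_{l=1}^{n'}b\big(\omega(\Gamma z)_l\big)=\sum_{m\in\mathbb Z^{n'}}c_m e^{i\langle\xi_m,z\rangle},$$
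where $c_m=\prod_lc_{m_l}$ and $\xi_m=2\pi\omega\Gamma^\top m$. We show that, for most $\Gamma$, the distribution $\nu\propto\Lambda$ exists and is $s$-hidden for $s=n/64$.

For $\xi\in\mathbb R^n$, let $B(\xi)$ be the supremum, over densities $p\le e^s$, of the $L^2$ norm of
$$r\longmapsto\mathbb E_{\mu\sim p}\,e^{i\langle\xi,\mu\circ r\rangle}.$$
For independent $\mu,\mu'\sim p$, the square of this norm equals
$$\mathbb E\prod_{j:\,\mu_j\ne\mu'_j}\cos(2\xi_j).\tag{8}$$

Fix $m\ne0$. The coordinates of $2\xi_m$ are independent centered Gaussians of variance $v=16\pi^2\omega^2\|m\|^2/n$. By unimodality, their density modulo $\pi$ is at most $1/\pi+(2\pi v)^{-1/2}$. Each is therefore at distance at least $\min\{\sqrt v,1\}/4$ from $\pi\mathbb Z$ with probability at least $1/2$. Call such a coordinate *good*. Its cosine has absolute value at most $e^{-\lambda}$, where $\lambda=\min\{v,1\}/32$.

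By Hoeffding's inequality, at least $n/4$ coordinates are good, except with probability $e^{-n/8}$. In that case, a uniform $\mu'$ differs from a fixed $\mu$ on fewer than $n/16$ good coordinates with probability at most $e^{-n/32}$. Under any density $p\le e^s$, this probability is at most $e^{-n/64}$. Equation (8) then gives $B(\xi_m)^2\le e^{-\lambda n/16}+e^{-n/64}$. Since $B\le1$ always,
$$\mathbb E_\Gamma B(\xi_m)\le e^{-\omega^2\|m\|^2/8}+3e^{-n/1024}.$$

Put $\delta=\sum_{m\ne0}c_mB(\xi_m)$. Because $e^{-\omega^2/8}\le n^{-2}$ and $n'=o(n)$,
$$\mathbb E_\Gamma\delta\le(1+3n^{-2})^{n'}-1+3\cdot4^{n'}e^{-n/1024}=o(1).$$

Suppose $\delta\le1/9$. For every allowed $p$, the function $r\mapsto\mathbb E_{\mu\sim p}\Lambda(\mu\circ r)$ is within $\delta$ of $1$ in $L^2$. Its mean is the uniform mean of $\Lambda$, which is thus at least $1-\delta$. Dividing by this mean gives the density of $z\circ\mu$ for $z\sim\nu$. Its total variation distance from uniform is at most $\delta/(1-\delta)\le1/8$. Hence $\nu$ is $s$-hidden.

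**Separating the two cases.** Define $P(t)=(\operatorname{dist}(t,\mathbb Z)-1/4)_+$ for $|t|\le\omega$, and $P(t)=0$ otherwise. Equivalently,
$$P(t)=\sum_{j=-\omega}^{\omega-1}\Big[(t-j-\tfrac14)_+-2(t-j-\tfrac12)_++(t-j-\tfrac34)_+\Big].\tag{9}$$
Let $\Psi(z)\in\mathbb R^{n'}$ have coordinates $P(\omega(\Gamma z)_l)$. Since $P$ vanishes wherever $b$ is positive, $\Psi(z)=0$ on the support of $\nu$.

For fixed $z$ and random $\Gamma$, the values $(\Gamma z)_l$ are independent standard Gaussians. The set $\{t\in[-1,1]:P(\omega t)\ge1/8\}$ has length $1/2$, so its Gaussian probability is at least $0.12$. Thus, with probability $1-o(1)$, at least $n'/10$ coordinates of $\Psi(z)$ are at least $1/8$.

By Markov's inequality and the random-matrix bound, we can fix $\Gamma$ with all three of the following properties:

- $\delta\le1/9$;
- $\|\Gamma\|=O(1)$;
- $\|\Psi(z)\|\ge\sqrt{n'/640}$ for at least $99\%$ of uniform $z$.

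**Building the network.** Let $A$ have columns $\mu_1,\dots,\mu_n$. With probability at least $0.99$, $\|A\|=O(\sqrt n)$. Use $x=(\sqrt n\,e_I,r,\sqrt n)$, where $r=z\circ\mu_I$. Then $\|x\|=\sqrt{3n}$.

The first hidden layer computes $(\mu_I+r)_+$, $(-\mu_I-r)_+$, and $\sqrt n$, using a matrix of norm $O(1)$. Since $z_j=|\mu_{I,j}+r_j|-1$, both $z$ and the all-ones vector are linear images of this layer under maps of norm $O(1)$.

The second hidden layer computes the $6\omega$ ReLUs in (9) for each coordinate of $\omega\Gamma z$. Its width is $6\omega n'\le d$. Repeating $\omega\Gamma$ contributes $O(\omega^{3/2})$ to its matrix norm, and the offsets contribute $O(\omega)$.

The last matrix forms $\Psi(z)$. Its rows have disjoint supports, so its norm is $O(\sqrt\omega)$. Divide each matrix by its norm bound and pad it to size $d\times d$. By positive homogeneity, the output becomes $\Psi(z)/(C\omega^2)$ for an absolute constant $C$.

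The zero reply is therefore exact when $z\sim\nu$. For uniform $z$, with probability at least $0.99$,
$$\mathrm{err}(x,0)=\Omega(\omega^{-5/2})=\Omega\big((\ln d)^{-5/4}\big),$$
which exceeds $1/\ln^2d$ for large $d$. Lemma A.2 with $s=n/64$ gives $S=\Omega(n^2)=\Omega(d^2)$. □
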